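# Causal inference via corner cutting: the complete catalogue of functional causal structures at every finite resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify functional causal structures, up to an arbitrarily small error, by the sets of distributions they can generate. The observed variables take finitely many values. The latent variables are independent, but unrestricted in number and in kind. We show that the possible sets are, in the limit, precisely the regions swept out by laying a path along the edges of the probability simplex and repeatedly cutting its corners. We also show that every structure is within $\varepsilon$ of one whose observed variables depend only on how many of $N$ latent bits equal 1, with $N$ bounded explicitly in terms of $\varepsilon$ and the number of observed outcomes. The inductive scheme of Lee and Spekkens therefore terminates at a known level for each resolution. With three outcomes, the infeasible distributions always form a convex set. With two observed bits, in contrast, every compact set of strictly positive distributions is a feasible set up to an arbitrarily small volume. The corresponding quantum classification is also given.

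## 1 Introduction

A causal hypothesis is tested on uncontrolled data by asking which distributions it can produce [1, 2]. With only two observed variables, conditional independence says very little, and further progress requires assumptions about the functions relating causes to effects, such as additivity of the noise [3]. It is then natural to ask what such assumptions can imply in general.

Lee and Spekkens [4] posed this as a classification problem. A *functional causal structure* fixes the observed variables as functions of independent latent variables, and leaves the latent distributions free. Two structures are *observationally equivalent* if they generate the same set of observed distributions. For two observed bits, Ref. [4] gives an inductive scheme that adds one latent bit at a time, and a catalogue of classes for up to four latent bits. It leaves open whether the scheme terminates, what happens for larger observed alphabets, and what the quantum analogue is.

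A simple example in Sec. 2 shows that the scheme never terminates exactly. No finite experiment, however, separates two structures whose sets of distributions are sufficiently close. In the present work we solve the classification problem at every finite resolution, for any number $k$ of joint observed outcomes and with no restriction on the latent variables.

The answer has two parts. First, the sets that occur are characterized by a geometric operation that does not mention latent variables: one lays a path along the edges of the simplex and cuts its corners. Second, every structure is within $\varepsilon$ of a symmetric function of at most
$$\exp\exp\big(Ck\varepsilon^{-2}\log(2/\varepsilon)\big)$$
latent bits. Compactness alone shows that some finite list of structures suffices at resolution $\varepsilon$, but gives no way of knowing when a list is complete. Our bound makes the catalogue computable.

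We then use the classification to determine what a feasibility test can look like. For $k=3$ the rejected distributions form a convex set, and there is essentially no other restriction. For $k\ge4$, which includes the case of Ref. [4], a test can take any shape, up to a set of arbitrarily small volume. The number of classes at resolution $\varepsilon$ is $\exp\Theta(\varepsilon^{-1/2})$ in the first case and $\exp\Theta(\varepsilon^{-(k-1)})$ in the second. Finally, we show that for quantum structures only two restrictions survive: the set must be connected, and it must contain the maximally mixed state.

## 2 Setting up the problem

Label the joint values of the observed variables by $1,\dots,k$, where $k\ge2$. Their distributions form the simplex $\Delta\subset\mathbb R^k$ with vertices $e_1,\dots,e_k$. Distances are Euclidean, so $|p|\le1$ on $\Delta$ and $\Delta$ has diameter $\sqrt2$. Interiors, volumes and hyperplanes are taken in the affine hull of $\Delta$. We write $K^\varepsilon$ for the closed $\varepsilon$-neighbourhood of $K$. The Hausdorff distance $d_H(K,L)$ between nonempty compact sets is the least $\varepsilon$ with $K\subset L^\varepsilon$ and $L\subset K^\varepsilon$, and limits of sets refer to this distance. The letter $C$ denotes effective absolute constants, not always the same.

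Influences among observed variables can be removed by substitution [4, Sec. 4.1]. A functional causal structure is therefore a measurable function
$$f:\Omega_1\times\dots\times\Omega_n\to\{1,\dots,k\}.$$
Its *feasible set* $\mathcal F(f)$ is the closure of the set of laws of $f(\lambda_1,\dots,\lambda_n)$, as the independent latent variables $\lambda_i$ range over all distributions. Ref. [4] excludes deterministic latent variables, but this does not change the closure for the structures considered there.

If the $\lambda_i$ are bits with $\mathbb P(\lambda_i=1)=q_i$, the observed law $F(q)$ is affine in each $q_i$, and $\mathcal F(f)=F([0,1]^n)$. If moreover $f$ depends only on $\lambda_1+\dots+\lambda_n$, we call it a *counting structure*.

Consider the counting structure with observed bits $A=\min_i\lambda_i$ and $B=\max_i\lambda_i$. Here $p_{10}=0$, $p_{11}=\prod_i q_i$ and $p_{00}=\prod_i(1-q_i)$. The inequality of arithmetic and geometric means gives
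$$p_{00}^{1/n}+p_{11}^{1/n}\le1,$$
with equality when the biases agree. The largest feasible common value of $p_{00}$ and $p_{11}$ is thus $2^{-n}$, and each $n$ gives a new observational equivalence class. On the other hand, these sets converge rapidly to a pair of edges of the tetrahedron, so that in practice only the first few can be told apart.

This suggests the following definition.

**Definition 2.1.** Structures $f$ and $g$ are *$\varepsilon$-equivalent* if $d_H(\mathcal F(f),\mathcal F(g))\le\varepsilon$. The *catalogue* $\mathcal C_k$ is the family of all limits of feasible sets.

If $f$ and $g$ are $\varepsilon$-equivalent, then $m$ independent samples from $f$ can be imitated by $g$ to within total variation distance $m\sqrt k\,\varepsilon$. This holds even if the latent distributions change from sample to sample.

Our questions are which sets belong to $\mathcal C_k$, and how many latent variables are needed to find them all at a given resolution.

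## 3 Deriving sets by cutting corners

For $n=2$ the example above is the "StarFleet insignia" of Ref. [4], the region between a path of two edges and a parabola. It can be obtained by cutting the corner of that path, then cutting the two new corners, and so on, as in classical constructions of curves [5]. We now generalize this.

**Definition 3.1.** A *string* is a finite sequence of points of $\Delta$, regarded as a polygonal path. A *mark* inserts, between two consecutive points, a point of the segment joining them. A *cut* deletes a point $y_i$ other than the first or last, and sweeps the triangle $\operatorname{conv}\{y_{i-1},y_i,y_{i+1}\}$. Start from a string of vertices of $\Delta$, repetitions allowed, and apply finitely many marks and cuts. The union of the initial path and the swept triangles is a *sweep*.

In proofs it is convenient to replace the path by a graph and to perform many cuts at once.

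**Definition 3.2.** A *scaffold* is a graph whose nodes $v$ have positions $x_v\in\Delta$, not necessarily distinct, constructed as follows. We start from a *base*, which is a connected graph on a nonempty set of vertices of $\Delta$, and make finitely many moves. In a *move on $P$*:

1. $P$ is a nonempty set of existing nodes inducing a connected subgraph. The *cell* of the move is $\operatorname{conv}\{x_u:u\in P\}$.
2. Finitely many new nodes, possibly none, are placed in the cell.
3. All pairs among $P$ and the new nodes are joined by edges.

The *region* of the scaffold is the union of the base, drawn with straight edges, and all the cells.

Connectedness refers to the graph, so two cells that merely cross in $\Delta$ are not thereby connected. In a *walk*, consecutive nodes are equal or adjacent.

We use three simple facts throughout. Every edge of a scaffold lies in its region. Extra nodes and edges never invalidate later moves. Finally, after prefixing one move for each base edge, we can place nodes at any prescribed finite subset of the region without changing the region.

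**Lemma 3.3.** *Every sweep is the region of a scaffold. Every region of a scaffold is a limit of sweeps contained in it.*

*Proof.* For the first claim, take the initial path as the base. A mark is a move on two consecutive nodes, and a cut is a move on three.

For the second, arrange that the nodes are $\varepsilon$-dense in the region. Take a walk through all the nodes that starts and ends in the base. We transform it into a walk in the base by reversed operations. A reversed cut inserts a point, and a reversed mark deletes a point lying between its two neighbours.

Let the last move be on $P$, with cell $D$. The neighbours of any node created by this move lie in $D$. A point $y$ that is a convex combination of $r\ge2$ positions in $P$ lies between one of them, $x_u$, and a combination $y'$ of the other $r-1$. Insert $x_u$ before $y$, insert $y'$ after $y$, and delete $y$. By repeating this, we replace each occurrence of a new node by a sequence of nodes of $P$. Then, between any two consecutive nodes of $P$, insert a path within $P$ in the graph preceding the move. All triangles used lie in $D$, and the result is a walk in the preceding graph.

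Continue until the base is reached. Read forwards, the process gives a sweep that lies in the region and contains every node. ∎

## 4 Characterizing the observational equivalence classes

Our main result is the following.

**Theorem 4.1.** *For a nonempty compact set $K\subset\Delta$, the following are equivalent.*

*(a) $K$ belongs to $\mathcal C_k$.*

*(b) $K$ is a limit of sweeps.*

*(c) For every $0<\varepsilon<1$ there is a counting structure $f$ with $d_H(K,\mathcal F(f))\le\varepsilon$ and with at most*
$$N(k,\varepsilon)=\exp\exp\big(Ck\varepsilon^{-2}\log(2/\varepsilon)\big)$$
*latent bits.*

The proof has three steps. We pass from structures to scaffolds, we pass from scaffolds back to counting structures, and we show that a bounded number of moves suffices.

### 4.1 Sufficiency of considering scaffolds

**Lemma 4.2.** *Every feasible set is a limit of feasible sets of structures with binary latents.*

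*Proof.* Fix the latent distributions. The observed law is the mean, over $\lambda_1$, of a bounded random vector, so it is a finite convex combination of values of that vector. We may therefore give $\lambda_1$ finite support without changing the observed law, and then do the same for each other $\lambda_i$ in turn. This argument is from Ref. [6].

Apply it to a finite $\varepsilon$-dense set of attainable laws, and restrict each $\Omega_i$ to the union of the supports obtained. The restricted structure is $\varepsilon$-equivalent to the original. Finite latent variables reduce to bits [4, Sec. 4.2]: the position of the first 1 among $m-1$ independent bits, taken to be $m$ if there is none, can have any distribution on $m$ values. ∎

**Lemma 4.3.** *Every feasible set is a limit of regions of scaffolds.*

*Proof.* We may assume that $f$ has $n$ binary latents. Take as base the image under $F$ of the corners and edges of $[0,1]^n$. Let $Q_n=\{0,1/m,\dots,1\}^n$.

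We claim that moves can create a node at $F(q)$ for each $q\in Q_n$, with corners represented by base nodes, such that neighbouring grid points have equal or adjacent nodes and all cells lie in $\mathcal F(f)^{\sqrt2/m}$. The resulting region is within $O(n/m)$ of $\mathcal F(f)$, so the lemma follows on letting $m\to\infty$.

We use induction on $n$, the case $n=0$ being trivial. First treat the facets $q_n=0$ and $q_n=1$. The *column* over $a\in Q_{n-1}$ consists of the grid points $(a,t)$, and $F$ maps it into the segment $[F(a,0),F(a,1)]\subset\mathcal F(f)$. Take a walk $a_0=0,a_1,a_2,\dots$ in $Q_{n-1}$ that has at least one step and traverses every pair of neighbours. For $i=1,2,\dots$, make a move on all existing nodes of the columns over $a_{i-1}$ and $a_i$, creating their missing nodes.

This set is connected. The existing nodes over $a_{i-1}$ form a clique, by the choice of base if $i=1$ and by the previous move otherwise. The two ends of the column over $a_i$ are attached to this clique, and that column either has no other nodes yet or is already a clique. Since $F$ is $\sqrt2$-Lipschitz in each coordinate, the cell lies within $\sqrt2/m$ of the segment over $a_i$. ∎

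### 4.2 Sufficiency of considering counting structures

**Theorem 4.4.** *Let $K$ be the region of a scaffold with at most $M$ moves, where $M\ge k^2$, and let $0<\varepsilon<1$. There is a counting structure $f$ with at most $(M/\varepsilon)^{CM}$ latent bits such that $d_H(K,\mathcal F(f))\le\varepsilon$.*

The difficulty is to keep the observed law near $K$ for every choice of biases, including choices that leave almost no randomness. The proof is in Appendix A, and the following example shows the idea.

Let $k=3$. As the count increases, let the outcome run through the sequence
$$\dots1\,1\,1\,\underbrace{2\,2\cdots2}_{R}\,3\,2\,3\,2\,3\,2\dots$$
with $R$ large, and let $\sigma$ be the standard deviation of the count. If $\sigma\ll R$, only two outcomes can have appreciable probability, and the law is near $[e_1,e_2]\cup[e_2,e_3]$. If $\sigma\gg1$, the alternating part averages to $y=(e_2+e_3)/2$, and the law is near the triangle $\operatorname{conv}\{e_1,e_2,y\}$. These two ranges cover every $\sigma$. When $\sigma\gg R$ the run of 2s becomes invisible, and the law is near $[e_1,y]$.

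Thus increasing the variance first marks the point $y$ and then cuts the corner at $e_2$. In general we assign one range of variances to each move.

### 4.3 Termination of the inductive scheme

**Theorem 4.5.** *For $0<\varepsilon<1$, the region of any scaffold is within Hausdorff distance $\varepsilon$ of the region of a scaffold with at most $\exp\big(Ck\varepsilon^{-2}\log(2/\varepsilon)\big)$ moves.*

One cannot simply round the nodes to a grid. Rounding errors accumulate over the moves, and nodes that are close in $\Delta$ may be far apart in the graph.

The proof, in Appendix B, meets both difficulties with one observation. Each new node is an average of older nodes, so tracing its ancestry at random gives a bounded martingale. This martingale yields a route to the base with a short description, and nodes whose routes have the same description can safely be joined. It also bounds the number of rounds of averaging needed to reproduce a long sequence of moves.

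### 4.4 The catalogue

*Proof of Theorem 4.1.* By Lemma 4.3 and Theorem 4.4, $\mathcal C_k$ consists exactly of the limits of regions of scaffolds. By Lemma 3.3, these are exactly the limits of sweeps. Hence (a) and (b) are equivalent.

Given (a), approximate $K$ to within $\varepsilon/3$ by the region of a scaffold. Apply Theorem 4.5 and then Theorem 4.4, each with error $\varepsilon/3$. This gives (c). Finally, (c) implies (a) by definition. ∎

It follows that after level $N(k,\varepsilon)$ the inductive scheme of Ref. [4] produces only structures $\varepsilon$-equivalent to earlier ones. A complete list at resolution $\varepsilon$ is obtained by enumerating the counting structures up to that level, and their feasible sets can be approximated by evaluating $F$ on a fine grid. In particular, for any finite union $K$ of rational polytopes, the distance $\inf_f d_H(K,\mathcal F(f))$ to the nearest functional causal structure is computable to any accuracy.

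## 5 Identification of the possible feasibility tests

Theorem 4.1 limits what data can reveal about a mechanism. For instance, no finite set of samples, even from many environments, can establish that the latent variables play different roles. We now describe what a hypothesis about the mechanism can imply.

### 5.1 Three outcomes

We begin with a constraint that holds for every $k$. Its proof is a form of pipage rounding [7].

**Lemma 5.1.** *Each $K\in\mathcal C_k$ contains a union $E$ of vertices and edges of $\Delta$ such that, for every hyperplane $H$, every connected component of $K\cap H$ meets $E$.*

*Proof.* First let $K=F([0,1]^n)$, and let $E$ be the image of the corners and edges of the cube. Suppose $F(q)\in H$ and two coordinates $s,t$ of $q$ lie in $(0,1)$. With the others fixed, the condition $F\in H$ reads $\alpha+\beta s+\gamma t+\kappa st=0$. Its solution set contains a line or a branch of a hyperbola through $q$, which we follow to the boundary of the square. Repeating this gives a path in $K\cap H$ from $F(q)$ to $E$.

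In general, $K$ is a limit of such sets $K_m$, and we may assume they have the same $E$. Given $p\in K\cap H$, choose $p_m\in K_m$ converging to $p$. Join $p_m$ to $E$ by a path in $K_m$ lying in a hyperplane parallel to $H$. A subsequence of these paths converges to a connected subset of $K\cap H$ that contains $p$ and meets $E$. ∎

**Theorem 5.2.** *A nonempty compact subset $K$ of the triangle belongs to $\mathcal C_3$ if and only if $K$ is connected, $K\cap\partial\Delta$ is a union of vertices and edges, and $\Delta\setminus K$ is convex.*

*Proof.* Let $K\in\mathcal C_3$. It is connected, being a limit of connected sets. If $p\in K$ lies inside an edge not contained in $E$, Lemma 5.1 puts every chord from $p$ across the triangle in $K$, so $K=\Delta$. This gives the condition on $\partial\Delta$.

Suppose $p\in K$ lies strictly between two points of $\Delta\setminus K$. By the condition just proved, $p$ is interior. The component of $p$ in the intersection of $K$ with that line then misses $\partial\Delta$, contradicting Lemma 5.1. So $\Delta\setminus K$ is convex.

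Conversely, assume the three conditions and put $O=\Delta\setminus K$. If $O$ contains two open edges, it contains the interior of $\Delta$. Then $K$ is a vertex or an edge, and is a feasible set.

Otherwise $E=K\cap\partial\Delta$ consists of two or three edges, which we take as a base. For each $p\in K$ interior to $\Delta$, choose a line through $p$ having $O$ on one closed side. Let $D_p$ be the part of $\Delta$ on the other closed side. Since $K$ is closed, $D_p\subset K$. Hence $D_p$ is the convex hull of an arc of $E$, and it is the cell of a move once nodes are placed at the ends of that arc. The union of $E$ and finitely many of the $D_p$ approximates $K$ arbitrarily well, so $K\in\mathcal C_3$ by Theorem 4.4. ∎

The convexity here is exact. If a structure with three outcomes rules out two distributions, it rules out every mixture of them.

### 5.2 Four or more outcomes

Away from the boundary of $\Delta$, our approximations can be made to contain their target.

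**Theorem 5.3.** *Let $K\in\mathcal C_k$, let $X\subset K$ be a compact subset of the interior of $\Delta$, and let $\varepsilon>0$. There is a structure $f$ with binary latents such that $X\subset\mathcal F(f)\subset K^\varepsilon$.*

The proof is in Appendix C. We combine it with a large supply of scaffolds.

**Lemma 5.4.** *Subdivide $\Delta$ into polytopes by finitely many hyperplanes. Any union of faces of the subdivision that includes all faces of dimension at most two is the region of a scaffold.*

*Proof.* We add the hyperplanes one at a time. We maintain a scaffold whose region is the union of the faces of dimension at most two, and whose graph contains all vertices and edges of the subdivision. Initially, take the complete base and make a move on each triple of vertices.

When a hyperplane is added, each new vertex lies on an old edge and is created by a move on that edge. Next, for each old two-dimensional face, make a move on all vertices now on its boundary. This creates the remaining new edges. Then make a move on the vertices of each new two-dimensional face.

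At the end, any face of higher dimension can be added by a single move, because the graph of a polytope is connected. ∎

**Theorem 5.5.** *Let $k\ge4$. Let $X$ and $Y$ be disjoint subsets of the interior of $\Delta$, with $X$ compact and $Y$ finite, and let $\varepsilon>0$. There is a structure $f$ with binary latents such that*
$$X\subset\mathcal F(f),\qquad Y\cap\mathcal F(f)=\emptyset,\qquad \operatorname{vol}\big(\mathcal F(f)\setminus X\big)<\varepsilon .$$

*Proof.* Subdivide $\Delta$ by a fine grid of hyperplanes avoiding $Y$. Let $K$ consist of the polytopes that meet $X$ and all faces of dimension at most two. Since $\dim\Delta\ge3$, those faces have zero volume and miss $Y$. For a sufficiently fine grid, $K$ misses $Y$ and $\operatorname{vol}(K\setminus X)<\varepsilon$. The same holds for $K^\delta$ when $\delta$ is small. By Lemma 5.4 and Theorem 4.4 we have $K\in\mathcal C_k$, so Theorem 5.3 applies. ∎

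Suppose one asks for a mechanism that allows a finite set $X$ of strictly positive distributions and rules out another such set $Y$. With three outcomes, Theorems 5.2 and 5.3 show that one exists exactly when $X\cap\operatorname{conv}Y=\emptyset$. With two observed bits, one exists whenever $X\cap Y=\emptyset$.

### 5.3 The number of distinguishable classes

Let $\mathcal N_k(\varepsilon)$ be the length of the shortest list of structures such that every structure is $\varepsilon$-equivalent to one on the list.

**Theorem 5.6.** *As $\varepsilon\to0$, we have $\log\mathcal N_3(\varepsilon)=\Theta(\varepsilon^{-1/2})$. For each fixed $k\ge4$, we have $\log\mathcal N_k(\varepsilon)=\Theta(\varepsilon^{-(k-1)})$.*

*Proof.* Let $k\ge4$. Partition $\Delta$ into $O(\varepsilon^{-(k-1)})$ pieces of diameter at most $\varepsilon$. Two sets meeting the same pieces are within distance $\varepsilon$, which gives the upper bound.

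For the lower bound, apply Lemma 5.4 to the hyperplanes $p_a=j/m$ with $a<k$. There are $\Theta(m^{k-1})$ complete grid boxes, and we may include any subset of them. The centre of an omitted box is at distance at least $1/(2m)$ from the resulting set. Taking $m$ of order $1/\varepsilon$, with $1/(2m)>2\varepsilon$, gives the claim.

Let $k=3$. Bronshtein's theorem [8] states that the nonempty compact convex subsets of a bounded planar set can be divided into $\exp O(\varepsilon^{-1/2})$ classes of Hausdorff diameter less than $\varepsilon$. Suppose $K,K'\in\mathcal C_3$ contain the same two or three edges $E$, and the closures of their complements are in the same class. From an interior point $p\in K$, move into $D_p$ perpendicularly to its bounding line, for a distance $\varepsilon$ or until reaching $E$. The endpoint lies in $K'$. By symmetry $d_H(K,K')\le\varepsilon$. Only finitely many members of $\mathcal C_3$ are not covered by this argument, so the upper bound follows.

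For the lower bound, inscribe a regular $m$-gon in a fixed circle inside $\Delta$. For each subset $J$ of the $m$ arc midpoints, remove from $\Delta$ the interior of the convex hull of the polygon and $J$. The remainder $K_J$ is in $\mathcal C_3$. If an arc midpoint belongs to $J$ but not to $J'$, the midpoint of the corresponding side lies in $K_{J'}$ and is at distance $\Omega(m^{-2})$ from $K_J$. Take $m$ of order $\varepsilon^{-1/2}$. ∎

## 6 Discussion

### 6.1 Future directions

We have classified feasible sets up to arbitrarily small error. We have not determined which semi-algebraic sets occur exactly. We also do not know the true growth of the number of latent bits needed at resolution $\varepsilon$, and our bound is far too large for practical enumeration.

In our counting structures, every latent variable may influence every observed variable. It would be interesting to find the catalogue when a network such as the triangle restricts these influences.

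### 6.2 Relevance to quantum foundations

Ref. [4, Sec. 6.2] proposes a quantum analogue in which latent systems are independently prepared and the functional dependences are unitary. Fix an observed system of $r$ qubits and put $D=2^r$. A *quantum structure* is a unitary $U$ on $n\ge r$ qubits. Its feasible set consists of the reduced states, on the first $r$ qubits, of $U(\omega_1\otimes\dots\otimes\omega_n)U^\dagger$ for arbitrary qubit states $\omega_i$.

**Theorem 6.1.** *A compact set of density matrices is a limit of feasible sets of quantum structures if and only if it is connected and contains the maximally mixed state.*

The proof is in Appendix D. Classically, the latent variables can be made deterministic one at a time, and this ties every feasible point to the edges of the simplex, as in Lemma 5.1. A unitary can instead entangle the observed system with the discarded qubits for every product input, and the constraint disappears.

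### 6.3 Related work

The closest work is Ref. [4], from which we take the problem and the reduction of finite latent variables to bits. Observational equivalence of causal graphs, with the functions left free, is a different question, studied systematically by Ansanelli, Wolfe and Spekkens [9].

Rosset, Gisin and Wolfe [6] bound the cardinalities of the latent variables needed to reproduce one distribution in a fixed network. Ghazi, Kamath and Sudan [10], and De, Mossel and Neeman [11], give computable bounds on the number of samples from a fixed source needed to simulate a target distribution approximately without communication. Theorem 4.1(c) is similar in spirit. It differs in requiring a single mechanism to reproduce a whole set of distributions, and to produce nothing far from that set under any latent distribution.

Images of cubes under multi-affine maps also arise as product numerical ranges of diagonal operators. Puchała *et al.* [12] discuss examples with holes, including one with three distinct values, and note that every product numerical range is connected and contains the barycentre of the spectrum. Theorem 6.1 is an approximate converse to the corresponding facts for reduced states. Its proof uses the concentration and net method of Hayden, Leung and Winter [13].

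## Appendices

## A Sufficiency of counting structures

We prove Theorem 4.4, starting from a standard smoothing estimate.

**Lemma A.1.** *Let $S$ be an integer plus a sum of independent bits, with standard deviation $\sigma>0$. Partition $\mathbb Z$ into finite intervals. Let $u$ be a vector-valued function on $\mathbb Z$ such that, on each interval $I$, the average of $u$ has norm at most $\beta$ and $\sum_{s\in I}|u(s)|\le A$. Then*
$$|\mathbb E\,u(S)|\le\beta+2A/\sigma .$$

*Proof.* The mass function $g$ of $S$ is a convolution of log-concave sequences, so it is unimodal [14]. For $|\theta|\le\pi$,
$$|\mathbb E e^{i\theta S}|=\prod_j\big(1-4q_j(1-q_j)\sin^2(\theta/2)\big)^{1/2}\le e^{-2\sigma^2\theta^2/\pi^2}.$$
Fourier inversion gives $\max g\le1/\sigma$, so the total variation of $g$ is at most $2/\sigma$. On each $I$ write $g=\min_Ig+(g-\min_Ig)$. The first terms contribute at most $\beta$ to $|\sum_s g(s)u(s)|$. The second contribute at most $A\sum_I(\max_Ig-\min_Ig)\le2A/\sigma$. ∎

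**Preparation.** Let $1/\eta\ge3$ be an integer. Choose an $\eta$-dense subset $Z$ of $K$ with $|Z|\le(3/\eta)^k$, and place nodes at its points. Prefix trivial moves, on a single base node and creating nothing, so that the first move is trivial. After at most tripling $M$, we may assume there are exactly $M\ge k^2+2$ moves. Let $G_j$ be the graph after move $j$, with $G_0$ the base. Put
$$\ell=6kM^2/\eta,\qquad B=8\ell/\eta^2 .$$

Each $G_j$ is a union of at most $2M$ cliques. A shortest path in an induced subgraph uses at most one edge from each clique. Hence any two nodes of a connected set $P$ are joined within $P$ by a path of at most $2M$ edges. Calling the terms of a walk its *letters*, we deduce:

> (∗) For $s,t\in P$ and any point $y$ in the convex hull of $P$, there is a walk in $P$ from $s$ to $t$, with exactly $\ell$ letters, whose average position is within $\eta/M$ of $y$.

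Indeed, write $y=\sum_{i=1}^k\alpha_ix_{u_i}$ with $u_i\in P$, by Carathéodory's theorem. Walk from $s$ through all the $u_i$ to $t$, using $\ell_0\le2M(k+1)+1$ letters. Use the remaining letters to pause at each $u_i$ for a time within 1 of $\alpha_i(\ell-\ell_0)$. The average differs from $y$ by at most $\sqrt2(\ell_0+k)/\ell\le6kM/\ell=\eta/M$.

**Construction of the walks.** We define two-sided infinite walks $w_j$ in $G_j$, indexed by $\mathbb Z$, for $j=M,\dots,0$.

Fix a base node $o$. Take a closed walk from $o$ through all of $Z$, with at most $2M(|Z|+1)+1\le B^{k+1}$ letters. Repeat each letter $B$ times, start the result at index 0, and extend it by $o$ in both directions. This is $w_M$.

Let move $j$ be on $P$. To obtain $w_{j-1}$, replace the letter of $w_j$ at index $i$ by a *block* of $B$ letters, occupying $[iB,(i+1)B)$ and divided into *chunks* of $\ell$ letters. The blocks are filled as follows, with (∗) applied in $G_{j-1}$.

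1. Each maximal run of letters created by move $j$ is preceded by some $s\in P$ and followed by some $t\in P$. Fill each chunk belonging to this run with a walk from (∗) whose average approximates the letter being replaced. These walks go from $s$ to $s$, except that the last goes from $s$ to $t$.
2. Replace any other letter $a$ by $B$ copies of itself, with one exception. If $a\in P$ and the next letter $b$ is in $P\setminus\{a\}$, let the last chunk be a walk from (∗) that goes from $a$ to $b$ and approximates $x_a$.

Every edge added by move $j$ has both ends among $P$ and the new nodes, so $w_{j-1}$ is a walk in $G_{j-1}$. The walks have the following property:

> (W) The convex hull of any $B/2$ consecutive letters of any $w_j$ lies in $K$.

For $w_M$, such a window lies on one edge. For $w_{j-1}$, a window inside one block is constant or lies in $P$. Otherwise the window meets the blocks of two consecutive letters $a,b$. If both are among $P$ and the new nodes, the window lies in $P$. If not, neither is new and the block of $a$ is constant. The window does not reach the last chunk of $b$, so it contains only $a$ and $b$. This proves (W).

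**The structure.** For $s\in\mathbb Z$, let $h_j(s)$ be the position of the letter $w_j(\lfloor s/B^j\rfloor)$. For $j\ge1$ put $L_j=\ell B^{j-1}$.

By construction, $h_{j-1}-h_j$ has average of norm at most $\eta/M$ on each interval $[iL_j,(i+1)L_j)$. Each $L_j$ divides the next, so $h_0-h_j$ has average of norm at most $\eta$ on those intervals. Lemma A.1, with $A=\sqrt2L_j$, gives
$$|\mathbb E h_0(S)-\mathbb E h_j(S)|\le4\eta\qquad\text{whenever }1\le j\le M\text{ and }\sigma\ge L_j/\eta. \tag{A.1}$$

The values of $h_0$ are vertices, so $h_0(s)=e_{h(s)}$ for a function $h:\mathbb Z\to\{1,\dots,k\}$. Define
$$\sigma_0=L_M/\eta=\eta B^M/8,\qquad n=4\sigma_0^2+B^{M+k+2},\qquad S=\sum_{i=1}^n\lambda_i-2\sigma_0^2,$$
and let $f=h(S)$. The observed law is $\mathbb Eh_0(S)$. Since $M\ge k+4$, we have $n\le B^{2M}$.

**Every feasible law is near $K$.** Take any biases. Let $j\le M$ be the largest index with $\sigma\ge L_j/\eta$, or $j=0$ if there is none. Then $\sigma<\ell B^j/\eta$. For $j<M$ this follows from maximality, and for $j=M$ from $\sigma\le\sqrt n/2$.

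By Chebyshev's inequality, $|S-\mathbb ES|\le\ell B^j/\eta^2=B^{j+1}/8$ except with probability at most $\eta^2$. This range involves at most $B/2$ consecutive letters of $w_j$. By (W), $\mathbb Eh_j(S)$ is within $\sqrt2\eta^2$ of $K$. By (A.1), the observed law is within $5\eta$ of $K$.

**Every point of $K$ is near a feasible law.** For $z\in Z$, the function $h_M$ equals $z$ on an interval of length $B^{M+1}$ inside $[0,B^{M+k+2})$. Let $4\sigma_0^2$ of the bits be fair, and fix the others so that $\mathbb ES$ is the midpoint of this interval. Then $\sigma=\sigma_0$. By Chebyshev's inequality and (A.1), the observed law is within $5\eta$ of $z$.

Thus $d_H(K,\mathcal F(f))\le6\eta$, with $n\le(48kM^2/\eta^3)^{2M}$. Taking $1/\eta=\lceil6/\varepsilon\rceil$ proves the theorem. ∎

## B Sufficiency of boundedly many moves

We prove Theorem 4.5. Let $K$ be the region of the given scaffold, and put $\eta=\varepsilon/8$. We may assume that the nodes are $\eta$-dense in $K$. By splitting moves, we may also assume that each move creates at most one node.

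For a node $v$ created by a move on $P(v)$, fix a convex combination
$$x_v=\sum_{u\in P(v)}\alpha_{vu}x_u.$$
The *descent* is the Markov chain that steps from $v$ to $u$ with probability $\alpha_{vu}$ and halts at base nodes. It moves along edges to strictly older nodes, and its position is a martingale. In particular, if it starts at $v$ and is stopped at a node $Z$, then
$$\mathbb E\,x_Z=x_v,\qquad \mathbb E|x_Z|^2-|x_v|^2=\mathbb E|x_Z-x_v|^2. \tag{B.1}$$

### B.1 Routes and types

To each node $v$ we assign a path to the base, called its *route*, divided into *legs*.

Put $z_0=v$. Given $z_i$, run the descent from $z_i$ until it reaches a base node or a node farther than $\eta$ from $x_{z_i}$. If some possible trajectory stops within distance $\eta$, it ends in the base, and we take it as the last leg. Otherwise, by (B.1), some trajectory stops at a node $z_{i+1}$ with
$$|x_{z_{i+1}}|^2>|x_{z_i}|^2+\eta^2 .$$
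Take that trajectory, without its final node, as leg $i$, and continue from $z_{i+1}$.

There are at most $1+\eta^{-2}$ legs, and leg $i$ stays within $\eta$ of its first node $z_i$.

Partition $\Delta$ into at most $(5/\eta)^k$ pieces of diameter at most $\eta$. The *type* $\tau(v)$ records the sequence of pieces containing $z_0,z_1,\dots$, together with the base node at which the route ends. Nodes of the same type are within $\eta$ of each other. The number of types is at most
$$T=\big\lceil\exp\big(Ck\eta^{-2}\log(2/\eta)\big)\big\rceil.$$

### B.2 Joining nodes of the same type

We enlarge the scaffold, without adding nodes, so that at all times the existing nodes of each type form a clique. Initially this holds because distinct base nodes have distinct types.

Suppose $v$ is about to be created and an older node $v'$ has the same type. Let the legs of their routes be $R_0,\dots,R_r$ and $R'_0,\dots,R'_r$, with first nodes $z_i$ and $z_i'$. All of these nodes except $v$ already exist, as do the route edges between them. For $i=r,\dots,0$, insert a move on
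$$\big(R_i\cup R_i'\cup\{z_{i+1},z'_{i+1}\}\big)\setminus\{v\},$$
omitting the pair in braces when $i=r$.

This set is a union of two paths. Their last nodes coincide if $i=r$, and are otherwise equal or joined by the previous inserted move. So the set is connected. Its points lie within $3\eta$ of the edge from the last node of $R_i$ to $z_{i+1}$, or of the final base node if $i=r$. A neighbourhood of a segment is convex, so the cell lies in $K^{3\eta}$.

After these moves, $v'$ is equal or adjacent to the second node of the route of $v$, which belongs to $P(v)$. We can therefore create $v$ by a move on the union of $P(v)$ and all older nodes of type $\tau(v)$. The new cell lies within $\eta$ of the original one.

Call the enlarged scaffold $\mathcal G$. Its region lies in $K^{3\eta}$. We keep the original descent and types.

### B.3 The short scaffold

Let $\Gamma_t$ be the graph on the types present after move $t$ of $\mathcal G$, in which two distinct types are adjacent if some nodes of those types are adjacent. Call a move *critical* if it changes this graph. There are at most $T^2$ critical moves, and they separate the other moves into at most $T^2+1$ *phases*.

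We build a scaffold $\mathcal H$ on the same base. Each of its nodes is designated a *copy* of a node of $\mathcal G$ and inherits that node's type. Base nodes are copies of themselves. After treating $\mathcal G$ up to time $t$, we require:

1. The copies of each type form a clique, and each edge of $\Gamma_t$ is represented by an edge between copies.
2. Every copy of $v$ lies within $4\eta$ of $x_v$.
3. Every node $v$ existing at time $t$ has a chosen copy, at a position $\hat x_v$ with $|\hat x_v-x_v|\le\delta$.

Initially $\delta=0$. We will keep $\delta\le\eta$.

For a set $W$ of types, let $\langle W\rangle$ denote all existing copies with type in $W$. If $W$ is connected in $\Gamma_t$, then $\langle W\rangle$ is connected in $\mathcal H$. By condition 2, every copy lies within $5\eta$ of every node of $\mathcal G$ of the same type. Whenever we add copies of a type $\tau$, the move will be on a set containing $\langle\tau\rangle$, so the cliques in condition 1 are preserved.

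**A critical move.** Suppose it is on $P$. Make a move on $\langle\tau(P)\rangle$. Its cell lies within $5\eta$ of the cell in $\mathcal G$, hence in $K^{8\eta}$.

If the critical move creates $v$, add a copy of $v$ at $\hat x_v=\sum_u\alpha_{vu}\hat x_u$. If $\tau(v)$ was already present, then $\tau(v)\in\tau(P)$ by Sec. B.2. All three conditions persist, with the same $\delta$.

**A phase.** The graph $\Gamma$ of types is constant during the phase. Call a node *new* if it is created in the phase, and *old* if it existed before.

For new $v$, stop the descent from $v$ at the first node that is old or is farther than $\eta$ from $x_v$. Let $\beta_{vz}$ be the probability of stopping at $z$. For old $v$, put $\beta_{vv}=1$. Let $(Z_i)$ be the Markov chain with transition matrix
$$\Pi=(1-\eta)I+\eta\beta.$$

Put $\phi(v)=|x_v|^2+\eta^2\,\mathbf 1[v\text{ is old}]$, so that $0\le\phi\le2$. By (B.1), $\Pi\phi-\phi\ge\eta^3$ at new nodes, and it vanishes at old nodes. The probability of being at a new node does not increase with time. Summing over the first $i$ steps gives
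$$\mathbb P_v(Z_i\text{ is new})\le\frac{2}{i\eta^3}. \tag{B.2}$$

For old $v$, put $y^0_v=\hat x_v$. For new $v$, put $y_v^0=\hat x_u$, where $u$ is an old node of the same type. Such a node exists because $\Gamma$ is constant. Define $y^i=\Pi^iy^0$. Since $\Pi x=x$,
$$|y_v^i-x_v|\le\delta+\eta\,\mathbb P_v(Z_i\text{ is new})\le2\eta. \tag{B.3}$$

We now create copies of all new nodes at the positions $y^i_v$, for $i=0,1,2,\dots$. For old nodes these positions never change. For $i=0$, one move on $\langle\tau\rangle$ for each type $\tau$ suffices. To pass from $i$ to $i+1$, write
$$y^{i+1}_v=\sum_z\beta_{vz}m_{vz},\qquad m_{vz}=(1-\eta)y_v^i+\eta y_z^i .$$
By (B.3), $m_{vz}$ is within $4\eta$ of $x_v$, so it is an admissible position for a copy of $v$.

Consider a pair of types $(\tau,\tau')$ that occurs as $(\tau(v),\tau(z))$ with $v$ new and $\beta_{vz}>0$. Fix one stopped trajectory witnessing this, and let $W$ be its set of types. Then $W$ is connected in $\Gamma$. All nodes of the trajectory lie within $2\eta$ of its last edge, so the convex hull of $\langle W\rangle$ lies in $K^{7\eta}$. A single move on $\langle W\rangle$ creates the copies at $m_{vz}$ for all $v,z$ with this pair of types.

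After doing this for every such pair, make one move on $\langle\tau\rangle$ for each type $\tau$, creating the copies at $y_v^{i+1}$. These cells lie in $K^{5\eta}$. One round thus takes at most $2T^2$ moves, however many nodes there are.

Perform $J=\lceil2(T^2+1)/\eta^3\rceil$ rounds and set $\hat x_v=y^J_v$. By (B.2) and (B.3), the phase increases $\delta$ by at most $\eta/(T^2+1)$. Hence $\delta\le\eta$ throughout the construction.

**Conclusion.** The scaffold $\mathcal H$ has $O(T^6\eta^{-3})$ moves. Its region lies in $K^{8\eta}$, and every point of $K$ is within $2\eta$ of one of its nodes. This proves the theorem. ∎

## C Exact feasibility of interior points

We prove Theorem 5.3. We may assume that $X$ is nonempty. Choose $\gamma>0$ such that all coordinates of points of $X$ are at least $\gamma$. First fix a large integer $R$, and then a small $\eta$ with $1/\eta$ a multiple of $2kR$.

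Choose a scaffold whose region is within $\eta$ of $K$. For $\eta<\gamma$, its base contains all $k$ vertices. Let $h$ and $S$ be as in Appendix A for this scaffold. Because the first move there is trivial, $h$ is constant on each interval $[iB,(i+1)B)$. Moreover, $2kR$ divides $B$.

Call each integer $(2i+1)R$ a *site*, with *target* $b\equiv i\pmod k$. Add a latent bit $\xi_{ab}$ for each ordered pair $a,b$ adjacent in the base. The new structure outputs $h(S)$, with one exception: it outputs $b$ if $S$ is a site with target $b$, the outcome $a=h(S)$ is adjacent to $b$, and $\xi_{ab}=1$.

**The feasible set lies in $K^\varepsilon$.** If $\sigma\ge\sqrt R$, Lemma A.1 bounds the probability that $S$ is a site by $1/(2R)+2/\sqrt R$.

If $\sigma<\sqrt R$, then $|S-\mathbb ES|<R/4$ except with probability at most $16/R$. If this window contains no site, the output is unchanged on it. If it contains a site, that site is unique and $h$ is constant on the window. The output on the window is then confined to one base node or to the ends of one base edge.

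In all cases the law is within $6\eta+O(R^{-1/2})$ of $K$. This is less than $\varepsilon$ for large $R$ and small $\eta$.

**The feasible set contains $X$.** Let $p\in X$. By Appendix A, there are biases with $\sigma\ge1/\eta$ for which the law $\bar p$ of $h(S)$ is within $7\eta$ of $p$. Let $\pi_{ab}$ be the probability that $S$ is a site with target $b$ and $h(S)=a$.

Each interval $[2kRi,2kR(i+1))$ contains one site with each target, and $h$ is constant on it. Lemma A.1, with $\beta=0$ and $A=2$, gives
$$\Big|\pi_{ab}-\frac{\bar p_a}{2kR}\Big|\le4\eta.$$
Hence $\pi_{ab}\ge\gamma/(4kR)$ for small $\eta$, uniformly in $p$.

If $\xi_{ab}$ has bias $t_{ab}$, the observed law is exactly
$$\bar p+\sum_{a,b}t_{ab}\pi_{ab}(e_b-e_a).$$
The coordinates of $p-\bar p$ sum to zero. Routing this difference along a spanning tree of the base expresses it as $\sum c_{ab}(e_b-e_a)$ with $0\le c_{ab}\le7\sqrt k\,\eta$. For small $\eta$, the biases $t_{ab}=c_{ab}/\pi_{ab}$ lie in $[0,1]$ and produce $p$. ∎

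All biases can be taken strictly between 0 and 1, as Ref. [4] requires. One first perturbs the biases of the $\lambda_i$, and then adds the same small amount to every $c_{ab}$.

## D The quantum catalogue

We prove Theorem 6.1, measuring distances in the Hilbert–Schmidt norm. A feasible set is a continuous image of a compact connected set, and maximally mixed inputs give the output $I/D$. Both stated properties pass to limits.

Conversely, let $K$ be compact and connected, with $I/D\in K$. Choose an $\varepsilon$-dense sequence $\rho_0,\dots,\rho_m=I/D$ in $K$, with $m\ge1$ and consecutive terms within $\varepsilon$. Let $|\varphi_j\rangle$ be a purification of $\rho_j$ on $2r$ qubits. We let $n\to\infty$ with these data fixed.

Call $x\in\{0,1\}^n$ *light* if its weight $|x|$ is less than $n/3$. Put $j(x)=\lfloor3m|x|/n\rfloor$ for light $x$, and $j(x)=m$ otherwise. There are $o(2^n)$ light strings, so they can be given distinct labels $c(x)\in\{0,1\}^{n-2r}$. For light $x$, define
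$$U|x\rangle=|\varphi_{j(x)}\rangle\otimes|c(x)\rangle .$$
Let $W$ be the orthogonal complement of these images. On the span of the remaining strings, let $U$ be a Haar-random unitary onto $W$.

Fix a unit vector $\psi=\psi'+\psi''$, where $\psi'$ is its light part. Then $U\psi=U\psi'+|\psi''|\,w$, with $w$ uniform on the unit sphere of $W$. Cross terms average to zero, and $\dim W=(1-o(1))2^n$. The expected reduced state is therefore
$$\sum_x|\psi_x|^2\rho_{j(x)}+o(1), \tag{D.1}$$
uniformly in $\psi$.

Lévy's lemma (see [13]) states that a 1-Lipschitz real function on the unit sphere of $\mathbb C^d$ deviates from its mean by more than $t$ with probability at most $C\exp(-dt^2/C)$. Each entry of the reduced state is a 2-Lipschitz function of $w$. Hence the reduced state is within $\varepsilon$ of its expectation, except with probability at most
$$CD^2\exp\big(-2^n\varepsilon^2/(CD^2)\big).$$

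The product unit vectors have an $\varepsilon$-net of size $(Cn/\varepsilon)^{4n}$. By a union bound, for large $n$ there is a $U$ whose output is within $O(\varepsilon)$ of (D.1) for every pure product input. By linearity the same holds for mixed product inputs, with $|\psi_x|^2$ replaced by the diagonal entries of the input.

For a product input, these diagonal entries describe independent bits, so $|x|$ has standard deviation at most $\sqrt n/2$. With probability $1-o(1)$, uniformly in the input, $j(x)$ therefore takes one of two consecutive values. So every output is within $O(\varepsilon)$ of $K$. Basis inputs give outputs within $O(\varepsilon)$ of each $\rho_j$, so every point of $K$ is within $O(\varepsilon)$ of an output. ∎
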